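# Time-Varying and Nonlinearly Scaled Consensus on Every Centrally Computable Function over Unknown Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the values on which single integrators can agree in a fixed time when they have no auxiliary states and do not know their graph. Each of $N$ labelled agents applies a continuous function of a common clock, its own scaled state, and one weighted sum of scaled differences. The scales are time-varying diffeomorphisms of the real line. The graph is constant, and is only known to lie in a compact set of strongly connected weighted digraphs. Let $\chi$ be a continuous function of the weights and the initial states, and consider feedbacks with unique forward solutions. We prove that one such protocol brings all scaled states exactly to $\chi$, by a prescribed time and from every initial state, if and only if a continuous centralized feedback can bring a single agent to $\chi$. This covers the median and every continuous monotone mean. If $N\ge3$, the scaled states start in $[-R,R]$ and their speeds are limited by $c$, the median can be reached by any deadline greater than $2R/c$. No centralized controller can guarantee less than $2R/c$. These are existence results, with no bound on the complexity of the protocol.

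**Index Terms**—Scales, fixed-time convergence, consensus on general functions, directed graphs, multiagent systems.

## I. Introduction

A consensus protocol is judged by when the agents agree and by what they agree on. Much is known about the first question. Fractional-power feedback gives agreement in finite time [2], and adding a power greater than one bounds that time over all initial states [3], [4].

Sun and Li [1] combined such laws with the scaled consensus of [5]. They require time-varying nonlinear functions $g_i(x_i,t)$ of the states to agree, and achieve this on undirected and detail-balanced graphs. They regard their design as model following, and the scales as a means of adjusting the steady state. However, the scales only fix the curve on which the final state lies. The point reached on that curve is whatever the flow happens to produce. We ask which points can be assigned.

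The known answers concern special functions or use additional resources. Without auxiliary states, one can reach the average on balanced graphs [6], classes of nonlinear means [7]–[9], and the maximum or minimum [8]. The median is reached in finite time in [10] by a discontinuous law in which each agent retains its initial value. General functions can be computed by agents that store data [11], [12].

The closest memoryless result is due to Costello and Egerstedt [13]. On a known connected graph, time-varying linear local rules realize exactly the linear maps with positive determinant. In particular, they cannot give finite-time consensus. In geometric control, diffeomorphisms are realized exactly by feedback of the full state [14], [15], and approximately by Lie brackets of restricted fields [16], [17]. Those results do not give exact consensus under an information constraint.

We consider labelled agents with a common clock. Their graph is a constant, unknown member of a compact set of strongly connected weighted digraphs. The contributions are as follows.

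i. Among continuous feedbacks with unique forward solutions, memoryless distributed protocols can assign exactly the same consensus values as centralized controllers that know the graph and all states. The settling time can be prescribed, and all initial states are allowed.

ii. Every continuous function that is nondecreasing and onto along some fixed direction can be assigned. No smoothness, balance condition or knowledge of the actual weights is needed.

iii. On a given cube of initial scaled states, the required speed has a bound independent of the graph. For the median ($N\ge3$), the maximum and the minimum, this bound matches the centralized optimum and does not depend on $N$.

Lie brackets give approximations whose control effort grows with their accuracy. Such approximations cannot simply be concatenated into a continuous protocol. The main new step, Lemma 5, shows that near consensus a correction of size $\delta$ can be made to any accuracy with effort at most $60\delta$, whatever its complexity and whatever the graph.

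The bracket approximation follows the method of [16], [17], and cutting an isotopy into localized pieces is classical [18]. The idea of squeezing space to make a motion cheap appears, for different metrics, in [19].

Section II formulates the problem, and Section III develops the model-following lemmas. Section IV proves the main results. Discussions, examples and the conclusion are in Sections V–VII.

## II. Problem Formulation

Consider $N\ge2$ agents $\dot x_i=u_i$. Their weight matrix $A=[a_{ij}]$ has $a_{ij}\ge0$ and $a_{ii}=0$, and $a_{ij}>0$ means that agent $i$ listens to agent $j$. Two assumptions are made throughout.

**Assumption 1:** $A$ is constant and belongs to a known compact set $\mathcal A$. The graph of every matrix in $\mathcal A$ is strongly connected.

For example, $\mathcal A$ may consist of all strongly connected digraphs on the $N$ agents with nonzero weights in $[a_{\min},a_{\max}]$, where $a_{\min}>0$.

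**Assumption 2:** Each scale $g_i(x_i,t)$ is continuously differentiable, $\partial g_i/\partial x_i\ne0$, and $g_i(\cdot,t)$ maps $\mathbb R$ onto $\mathbb R$.

Define the scaled states and the local disagreements by
$$y_i=g_i(x_i,t),\qquad e_i=\sum_{j}a_{ij}(y_j-y_i).$$
We consider protocols
$$u_i=\Big(\frac{\partial g_i}{\partial x_i}\Big)^{-1}\Big(U_i(y_i,e_i,t)-\frac{\partial g_i}{\partial t}\Big),\tag{1}$$
where the functions $U_i$ are continuous and do not depend on $A$. The protocol of [1] is the case $U_i=\phi(e_i)$, with the attracting law
$$\phi(e)=\rho e+\kappa_1|e|^{\gamma_1}\operatorname{sgn}e+\kappa_2|e|^{\gamma_2}\operatorname{sgn}e,\qquad 0<\gamma_1<1<\gamma_2,$$
and positive gains. By Assumption 2, the closed loop under (1) is equivalent to
$$\dot y_i=U_i(y_i,e_i,t).\tag{2}$$

A continuous field $v(A,y,t)$ is *well posed* if, for each $A$ and each initial state and time, $\dot y=v$ has exactly one forward solution, and this solution exists on the rest of the time interval. Let $\chi:\mathcal A\times\mathbb R^N\to\mathbb R$ be continuous.

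**Definition 1:** Protocol (1) *assigns $\chi$ in time $T$* if (2) is well posed and, for all $A\in\mathcal A$ and all initial states,
$$g_1(x_1(t),t)=\dots=g_N(x_N(t),t)=\chi(A,y(0)),\qquad t\ge T.$$

**Definition 2:** $\chi$ is *centrally computable* if some well-posed field $v(A,y,t)$, $0\le t\le1$, has $y_1(1)=\chi(A,y(0))$ along all its solutions from time $0$.

The centralized controller knows the graph and all states, and it only has to steer one agent.

We use the maximum norm, and write $B(r)=[-r,r]^N$, $\mathbf 1=(1,\dots,1)^T$ and $\partial_i=\partial/\partial y_i$.

Kamke's convergence theorem [20, Ch. II, Theorem 3.2] says that if continuous fields converge locally uniformly and the initial data converge, then the solutions converge uniformly on compact time intervals to the solution of the limit problem, provided that this solution is unique and exists there. Applying it to a sequence of supposed counterexamples gives the following.

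**Lemma 1:** Let $v$ be well posed on $[0,1]$, let $\Gamma\subset\mathbb R^N$ be compact, and let $\delta>0$. The solutions starting in $\Gamma\times[0,1]$ are uniformly bounded. Moreover, there are a compact set $\Gamma'$ and $\mu>0$ with the following property. If $w$ is continuous and $\|w-v\|\le\mu$ on $\mathcal A\times\Gamma'\times[0,1]$, then every solution of $w$ starting in $\Gamma\times[0,1]$ stays within $\delta$ of the solution of $v$ with the same data.

## III. Model Following by Local Laws

### A. Moves and their costs

A *family* is a map $\mathcal A\times\mathbb R^N\to\mathbb R^N$ that is smooth in $y$, with all $y$-derivatives jointly continuous. Compositions, inverses and brackets are taken at fixed $A$. Norms and supports are always uniform in $A$. Let $\mathcal F$ be the space of families that are bounded together with each $y$-derivative, with the topology of all the $C^k$ norms in $y$.

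An *isotopy* is a path $H_\theta$, $0\le\theta\le1$, of families of diffeomorphisms, smooth in $(y,\theta)$, with $H_0=\mathrm{id}$. We require it to be the identity outside one compact set, in which it is said to be supported. It is the flow of its velocity field.

A *block* is a law (2) on $0\le t\le1$ whose functions $U_i$ are smooth, bounded together with each derivative, and zero for $t$ near $0$ and $1$. Its transition map $y(0)\mapsto y(1)$ is a *move*. A move is a family, since the transition map depends on $A$ although the block does not.

A move has *cost at most $c$* if it is generated by a block with all $|U_i|\le c$. It can then be executed in time $\tau$ with speeds at most $c/\tau$. Costs add under composition, by sharing the time in proportion. The inverse of a move has the same cost, by time reversal.

A block is *confined to* an open set $O\subset\mathbb R^2$ if each $U_i$ vanishes for $(y_i,e_i)\notin O$. The moves of such blocks form a group $\mathcal M(O)$. Let $\overline{\mathcal M}(O)$ be its closure in $\mathrm{id}+\mathcal F$, and put
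$$\mathfrak g(O)=\{X\in\mathcal F:\ e^{tX}\in\overline{\mathcal M}(O)\text{ for all }t\in\mathbb R\}.$$
Clearly $\varphi(y_i,e_i)\partial_i\in\mathfrak g(O)$ for every $\varphi\in C_c^\infty(O)$.

**Lemma 2:** $\mathfrak g(O)$ is a closed Lie subalgebra of $\mathcal F$, invariant under conjugation by $\mathcal M(O)$. If the velocity field of an isotopy $H$ lies in $\mathfrak g(O)$ for every $\theta$, then $H_1\in\overline{\mathcal M}(O)$.

**Proof.** Composition and the passage from a field to its flow are continuous in these norms, by the chain rule and Gronwall's inequality. This gives closedness and invariance. It also gives the last claim, after freezing the velocity on short intervals.

Suppose that $\Phi_s\in\overline{\mathcal M}(O)$ and $\Phi_s=\mathrm{id}+sZ+o(s)$ in each norm as $s\downarrow0$. Then $(\Phi_{t/n})^n\to e^{tZ}$ uniformly for each $t>0$, as for Euler's method. The discrete Gronwall inequality bounds the derivatives of these iterates, so interpolation gives convergence in each norm. Apply this to $e^{sX}e^{sY}$ and to the group commutator of $e^{\sqrt sX}$ and $e^{\sqrt sY}$. Since $\mathfrak g(O)$ is invariant under multiplication by real scalars, it is closed under sums and brackets. ∎

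### B. Approximate model following on an unknown graph

**Lemma 3:** Let $I\subset\mathbb R$ be open. Then $\mathfrak g(I\times\mathbb R)$ contains every field in $\mathcal F$ with compact support in $I^N$.

**Proof.** Fix $i$ and $b_1,\dots,b_N\in C_c^\infty(I)$. Let $\mathcal T$ be any tree on $\{1,\dots,N\}$ rooted at $i$. Let $\mathcal C_j$ be the set of children of $j$, and put
$$M_{\mathcal T}=\prod_j\prod_{k\in\mathcal C_j}a_{jk}.$$
We claim that, for every monomial $M$ in the off-diagonal weights that is divisible by $M_{\mathcal T}$,
$$M(A)\prod_{j}b_j(y_j)\,\partial_i\in\mathfrak g(I\times\mathbb R).\tag{3}$$

Write $M=\prod_jM_j$, where $M_j$ collects the factors from row $j$ and has degree $m_j$. We form an iterated bracket of the fields $\partial_k$, $y_k\partial_k$ and $b_j(y_j)e_j^{m_j}\partial_j$. Multiply each of them by cutoffs in the acting agent's own state and disagreement, so that it belongs to $\mathfrak g(I\times\mathbb R)$. Choose these cutoffs equal to one near $\Pi=\prod_j\operatorname{supp}b_j$ for all $A$. The final bracket will contain every $b_je_j^{m_j}\partial_j$, so it vanishes outside $\Pi$. Near $\Pi$, the cutoffs can be ignored.

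For $k\ne j$,
$$[\partial_k,\ b_je_j^{m}\partial_j]=m\,a_{jk}\,b_je_j^{m-1}\partial_j.$$
Using $y_k\partial_k$ in place of $\partial_k$ gives an extra factor $y_k$. Start from $b_je_j^{m_j}\partial_j$. Bracket once with $\partial_k$ for each factor $a_{jk}$ of $M_j/\prod_{l\in\mathcal C_j}a_{jl}$, and then once with $y_k\partial_k$ for each $k\in\mathcal C_j$. The result is $m_j!$ times
$$X_j=M_j(A)\,b_j(y_j)\prod_{k\in\mathcal C_j}y_k\ \partial_j.$$

Now bracket $X_i$ successively with the other $X_j$, taking each vertex after its parent. When $j$ is reached, the current field has the form $F\partial_i$, and $F$ depends on $y_j$ only through one factor $y_j$. The coefficient of $X_j$ does not depend on $y_i$. Hence bracketing with $X_j$ replaces that factor by the coefficient of $X_j$. At the end we obtain (3).

By strong connectivity, $\Delta=\sum_{\mathcal T}M_{\mathcal T}$ is positive on $\mathcal A$. Its polynomial multiples are therefore dense in $C(\mathcal A)$, by the Stone–Weierstrass theorem. By Lemma 2, (3) holds with any continuous function of $A$ in place of $M$.

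Finally, sums of such fields approximate every field with compact support in $I^N$. To see this, use a partition of unity in $A$ and $C^k$ approximation by polynomials in $y$, and multiply by a fixed product of cutoffs. ∎

To treat all initial states, we need moves that leave a given cube at rest. Put
$$d=2\max_{A\in\mathcal A,\,i}\sum_ja_{ij},\qquad O_r=\mathbb R^2\setminus\big([-r,r]\times[-dr,dr]\big).$$
Every point of $B(r)$ is an equilibrium of every block confined to $O_r$.

**Lemma 4:** Let $0<r<r'$, and let $h$ be a family of diffeomorphisms of $\mathbb R^N$ equal to the identity on $B(r')$. On any cube $B(r'')$, $h$ is a $C^1$ limit of moves in $\mathcal M(O_r)$.

**Proof.** Let $I=\{s:|s|>r\}$. We first show that, for each $A$ and each $p\notin B(r)$, some $S\in\mathcal M(O_r)$ takes $p$ into $I^N$.

At least one agent has its state in $I$. If not all do, strong connectivity gives $a_{ij}>0$ with $p_j\in I$ and $p_i\notin I$. Let agent $j$ move outward by a law supported in $y_j\in I$, until $|e_i|>dr$ for every value of $y_i$ in $[-r,r+1]$. Agent $i$ can then move to $r+1$ by a law supported in $|e_i|>dr$. Repeating this step gives $S$.

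By continuity, the same $S$ works on a neighborhood of $(A,p)$. Let $X\in\mathcal F$ have compact support outside $B(r)$. A partition of unity writes it as a finite sum of fields $X_m$, each conjugate under some $S_m\in\mathcal M(O_r)$ to a field compactly supported in $I^N$. Since $I\times\mathbb R\subset O_r$, Lemmas 2 and 3 give $X\in\mathfrak g(O_r)$.

Now put $h_\theta(y)=h(\theta y)/\theta$ for $\theta_0\le\theta\le1$. Take $\theta_0>0$ so small that $h_{\theta_0}$ is the identity on $B(r'')$. Every $h_\theta$ is the identity on $B(r')$, so the velocity field of this path vanishes there. Cut the field off outside a cube containing all the sets $h_\theta(B(r''))$. The resulting field lies in $\mathfrak g(O_r)$, and its flow from $\theta_0$ to $1$ equals $h$ on $B(r'')$. Lemma 2 completes the proof. ∎

### C. Corrections of small cost

Given $0<\ell'<\ell$ and $0<\eta<1$, choose an odd increasing diffeomorphism $\psi$ of $\mathbb R$ with $\psi(s)=\eta s$ on $[-\ell',\ell']$. Take it equal to the identity outside a compact subset of $(-\ell,\ell)$. We call $\psi$ a *squeeze* of ratio $\eta$. It satisfies $\sup|\psi-\mathrm{id}|<\ell$.

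Applying $\psi$ to every coordinate is a move of cost at most $\ell$, whatever $\eta$ is. Indeed, each agent can follow the path $(1-\theta)\,\mathrm{id}+\theta\psi$ using only its own state, with $\dot\theta$ at most slightly greater than one. The same bound holds for simultaneous squeezes on finitely many disjoint intervals of length $2\ell$.

Define the tube
$$Z_\delta=\{y:\ |y_i-y_1|\le\delta\text{ for all }i\}.$$
An isotopy is *$\delta$-thin* if it is supported in $Z_\delta$ and every $H_\theta$ changes the first coordinate of every point by at most $\delta$.

**Lemma 5:** If $H$ is $\delta$-thin, then on $Z_\delta$ the map $H_1$ is a $C^1$ limit of moves of cost at most $60\delta$.

**Proof.** *Step 1: two localized isotopies.* Let $X_\theta$ be the velocity field of $H$. Choose a smooth $\omega:\mathbb R\to[0,1]$ that equals one within distance $7\delta$ of $28\delta\mathbb Z$ and vanishes at distance $8\delta$ or more. Let $H'_\theta$ be the flow of $\omega(y_1)X_\theta$, and put $H''_\theta=(H'_\theta)^{-1}H_\theta$.

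If $y_1$ is within $6\delta$ of $28\delta\mathbb Z$, the path $H_\theta(y)$ stays where $\omega=1$. Thus $H'_\theta(y)=H_\theta(y)$ and $H''_\theta(y)=y$. Consequently, each of $H'$ and $H''$ is supported in a finite union of sets
$$Z_\delta\cap\{|y_1-c_k|\le8\delta\}.$$
The centers $c_k$ lie in $28\delta\mathbb Z$ for $H'$, and in $14\delta+28\delta\mathbb Z$ for $H''$.

*Step 2: approximation.* Consider either isotopy, and let $I=\bigcup_k(c_k-10\delta,c_k+10\delta)$. Its support lies in $I^N$. By Lemmas 2 and 3, its end map is approximated as closely as desired by a move $W$, generated by a block $U$ confined to $I\times\mathbb R$. The cost of $U$ may be very large.

*Step 3: reducing the cost.* Let $\psi$ consist of squeezes centered at the $c_k$, with $\ell'=13\delta$, $\ell=14\delta$ and ratio $\eta$. Let $\Psi$ apply $\psi$ to every coordinate. Let $W^\eta$ be the move of the block
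$$U_i^\eta(s,e,t)=\eta\,U_i\big(\psi^{-1}(s),\,e/\eta,\,t\big).$$
For small $\eta$, its cost is at most $\delta$. Hence $\widetilde W=\Psi^{-1}W^\eta\Psi$ has cost at most $29\delta$.

We claim that
$$\widetilde W(y)=W(y)\qquad\text{whenever }\max_{i,j}|y_i-y_j|\le3\delta.\tag{4}$$
If no coordinate of $y$ lies in $I$, both sides equal $y$. Otherwise $y$ lies in one cube $[c_k-13\delta,c_k+13\delta]^N$. This cube is invariant under $U$, since $U_i$ vanishes at the endpoints of its sides. On the cube,
$$\Psi(y)=c_k\mathbf 1+\eta(y-c_k\mathbf 1).$$
Because the center is a consensus point, $e_i(\Psi(y))=\eta\,e_i(y)$ for every $A$. Thus $\Psi$ carries solutions of $U$ in the cube to solutions of $U^\eta$, which proves (4).

*Step 4: composition.* Apply Steps 2 and 3 to both isotopies. The map $H''_1$ preserves $Z_\delta$, where coordinates differ by at most $2\delta$. A sufficiently close approximation $W''$ therefore maps $Z_\delta$ into the interior of the set in (4). Hence $\widetilde W'\widetilde W''=W'W''$ near $Z_\delta$. This move approximates $H'_1H''_1=H_1$ there, at cost at most $58\delta$. ∎

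## IV. Fixed-Time Scaled Consensus with an Assigned Value

### A. Distributed and centralized computation are equivalent

We first replace a continuous centralized feedback by a sequence of smooth models. Consecutive models must be joined by an isotopy that is small on the whole space.

**Lemma 6:** Let $\chi$ be centrally computable, let $B_n=B(r_n)$ be increasing cubes, and let $0<\delta_n\le1$. There are families $E_n$, each the end map of an isotopy, and isotopies $H^{(n)}$ such that:

i. the first component of $E_n$ is within $\delta_n$ of $\chi$ on $B_{n+1}$;

ii. $H^{(n)}_1E_n=E_{n+1}$ on $B_{n+1}$;

iii. $\|H^{(n)}_\theta(y)-y\|\le\delta_n$ for all $y$ and $\theta$.

**Proof.** Let $v$ be as in Definition 2. Choose a smooth cutoff $\zeta_n$, with values in $[0,1]$ and compact support $\Gamma_n$. Take it equal to one within distance one of all solutions of $v$ that start in $B_{n+1}$ at time $0$.

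Apply Lemma 1 to $\Gamma_n$ and $\delta_n/2$. We may take the resulting sets $\Gamma'_n$ increasing and the numbers $\mu_n$ decreasing. By mollifying in $(y,t)$ and cutting off, choose a compactly supported field $v_n$, smooth in $(y,t)$, that is within $\mu_n$ of $v$ on $\Gamma'_n$. Let $E_n$ be its time-one map. Then (i) holds.

The field
$$w_\theta=v_n+\theta\zeta_n(v_{n+1}-v_n)$$
is pointwise a convex combination of $v_n$ and $v_{n+1}$. It is therefore also within $\mu_n$ of $v$ on $\Gamma'_n$. Let $E_{n,\theta}$ be its time-one map, and put $H^{(n)}_\theta=E_{n,\theta}E_n^{-1}$. Solutions of $w_1$ from $B_{n+1}$ stay where $\zeta_n=1$, which gives (ii).

For any initial state, the solutions of $v_n$ and $w_\theta$ coincide until they first meet $\Gamma_n$. If they meet it, both then stay within $\delta_n/2$ of the same solution of $v$. This gives (iii). ∎

**Theorem 1:** Let Assumptions 1 and 2 hold, let $\chi$ be continuous, and let $T>0$. A protocol of the form (1) assigns $\chi$ in time $T$ if and only if $\chi$ is centrally computable.

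In that case, fix any $R>0$ and
$$c>\frac{R+R^*}{T},\qquad R^*=\max_{\mathcal A\times B(R)}|\chi|.$$
The functions $U_i$ can be chosen smooth for $t\ne T$, zero for $t\ge T$, and such that $|\dot y_i|\le c$ along every solution with $y(0)\in B(R)$.

**Proof.** Necessity follows by rescaling time, since the right-hand side of (2) is itself a well-posed centralized field.

For sufficiency, we construct one main move $P_1$, moves $S_n$ that bring in distant initial states, and corrections $L_n$. They will be executed in the order
$$\dots,\ S_2,\ S_1,\ P_1,\ L_1,\ L_2,\ \dots\tag{5}$$

*Step 1: parameters.* Choose $\epsilon>0$ and $0<\tau<T/2$ with
$$R+R^*+6\epsilon\le c\,(T-2\tau).$$
Choose $R=r_0<r_1<r_2<\cdots\to\infty$, with $r_1\le R+\epsilon$ and $|\chi|\le R^*+\epsilon$ on $B_1=B(r_1)$. Put
$$\delta_n=4^{-n}\min\{1,\ \epsilon,\ c\tau/120\},$$
and apply Lemma 6.

Let $C_\eta(y)=y_1\mathbf 1+\eta(y-y_1\mathbf 1)$. This linear map preserves $y_1$. Choose a decreasing sequence $\eta_n\in(0,1)$ such that $C_{\eta_n}$ maps $E_n(B_{n+1})$, $E_{n+1}(B_{n+1})$ and the support of $H^{(n)}$ into $Z_{\delta_n/2}$. The models to be followed are
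$$Q_n=C_{\eta_n}E_n.$$

Fix smooth cutoffs $\beta_n$, with values in $[0,1]$, supported in $B_n$ and equal to one on a cube $B(r'_n)$ with $r'_n>r_{n-1}$. Choose $\sigma_n\in(0,\delta_n]$ so small that, whenever $\|P-Q_n\|_{C^1(B_n)}\le\sigma_n$, the map $(\beta_n(P-Q_n))\circ Q_n^{-1}$ has Lipschitz constant at most $1/2$.

We construct moves $P_n$ satisfying
$$\|P_n-Q_n\|_{C^1(B_n)}\le\sigma_n.\tag{6}$$
By Lemma 6(i) and the choice of $\eta_n$, (6) implies
$$\|P_n(y)-\chi(A,y)\mathbf 1\|\le3\delta_n,\qquad y\in B_n.\tag{7}$$

*Step 2: the main move.* The map $C_\eta$ is the time-one map of the field $(\ln\eta)(y-y_1\mathbf 1)$. Cutting off this field shows that $Q_1$ agrees on $B_1$ with the end map of an isotopy. By Lemmas 2 and 3 with $I=\mathbb R$, some move $W$, generated by a block $U$, satisfies (6) for $n=1$. By (7), $W(B_1)\subset B(R^*+2\epsilon)$.

The block $\eta U_i(s/\eta,e/\eta,t)$ generates $W^\eta(y)=\eta W(y/\eta)$. For small $\eta$, its cost is at most $\epsilon$. Let $\Psi_1$ and $\Psi_2$ apply squeezes of ratio $\eta$ to all coordinates, with
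$$(\ell',\ell)=(R+\epsilon,\,R+2\epsilon)\quad\text{and}\quad(\ell',\ell)=(R^*+2\epsilon,\,R^*+3\epsilon),$$
respectively. Then $P_1=\Psi_2^{-1}W^\eta\Psi_1$ equals $W$ on $B_1$. It satisfies (6) and has cost at most $R+R^*+6\epsilon$.

*Step 3: induction.* Suppose that $P_n$ satisfies (6). Put
$$F_\theta=\mathrm{id}+\theta\,\big(\beta_n(P_n-Q_n)\big)\circ Q_n^{-1}.$$
By the choice of $\sigma_n$, this is an isotopy. It is $\delta_n$-thin, and so is its inverse. Moreover,
$$F_1Q_n=Q_n+\beta_n(P_n-Q_n),$$
which equals $P_n$ on $B(r'_n)$.

Let $D_\theta$ be the flow of $\ln(\eta_{n+1}/\eta_n)(y-y_1\mathbf 1)$ multiplied by a cutoff. Take the cutoff compactly supported in $Z_{\delta_n}$, and equal to one on $C_\eta E_{n+1}(B_{n+1})$ for all $\eta\in[\eta_{n+1},\eta_n]$. This flow preserves $y_1$. Therefore
$$K_\theta=D_\theta\circ\big(C_{\eta_n}H^{(n)}_\theta C_{\eta_n}^{-1}\big)\circ F_\theta^{-1}$$
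is $2\delta_n$-thin. By Lemma 6(ii),
$$K_1F_1Q_n=D_1C_{\eta_n}E_{n+1}=Q_{n+1}\qquad\text{on }B_{n+1}.$$

The set $F_1Q_n(B_{n+1})$ lies in $Z_{\delta_n}$. Lemma 5 thus gives a move $L_n$, of cost at most $120\delta_n$, such that
$$\|L_nF_1Q_n-Q_{n+1}\|_{C^1(B_{n+1})}\le\sigma_{n+1}/2.$$

Next, $h=P_n^{-1}F_1Q_n$ is the identity on $B(r'_n)$. By Lemma 4, some $S_n\in\mathcal M(O_{r_{n-1}})$ approximates $h$ so closely that
$$\|L_nP_nS_n-L_nF_1Q_n\|_{C^1(B_{n+1})}\le\sigma_{n+1}/2.$$
Hence $P_{n+1}=L_nP_nS_n$ satisfies (6).

*Step 4: the protocol.* Execute the moves in (5) on the following intervals:

- $S_n$ on $[2^{-n}\tau,\ 2^{1-n}\tau]$;
- $P_1$ on $[\tau,\ T-\tau]$;
- $L_n$ on $[T-2^{1-n}\tau,\ T-2^{-n}\tau]$.

Set $U_i=0$ at $t=0$ and for $t\ge T$.

The block of $S_n$ is confined to $O_{r_{n-1}}$, and $r_n\to\infty$. Thus $U_i$ vanishes near each point of $\mathbb R^2\times\{0\}$, and is smooth for $0\le t<T$. During $L_n$,
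$$|U_i|\le120\,\delta_n2^n/\tau\le c\,2^{-n},$$
so $U_i$ is continuous at $T$.

A solution starting at time $0$ rests until only finitely many $S_n$ remain. After any positive time, the field is bounded. Solutions therefore exist for all later times. They are unique by smoothness before $T$, continuity at $T$, and $U_i=0$ afterwards. Hence (2) is well posed.

Fix $A$ and $y(0)$, and take $n$ so large that $y(0)\in B_n$. The moves $S_k$ with $k>n$ leave this state at rest. Thus
$$y(T-2^{-n}\tau)=L_n\cdots L_1P_1S_1\cdots S_n(y(0))=P_{n+1}(y(0)).$$
Letting $n\to\infty$ in (7) gives $y(T)=\chi(A,y(0))\mathbf 1$. The state is constant afterwards.

Finally, a state in $B(R)$ rests throughout $[0,\tau]$, and $|U_i|\le c$ everywhere for $t\ge\tau$. This proves the speed bound. ∎

### B. Monotone functions and the minimum settling time

**Theorem 2:** Let $\chi$ be continuous. Suppose there is a vector $\xi\ne0$ such that, for all $A$ and $y$, the function $s\mapsto\chi(A,y+s\xi)$ is nondecreasing and maps $\mathbb R$ onto $\mathbb R$. Then $\chi$ is centrally computable, and all conclusions of Theorem 1 hold for it.

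**Proof.** Choose a matrix $\Lambda$ with positive determinant and $\Lambda\xi=(1,0,\dots,0)^T$. Join the identity to $\Lambda$ by a smooth path $\Lambda_t$ of invertible matrices on $[0,1/2]$, constant near its ends. The feedback $\dot\Lambda_t\Lambda_t^{-1}y$ produces the state $z=\Lambda y(0)$. The function $f(z)=\chi(A,\Lambda^{-1}z)$ is nondecreasing and onto in $z_1$.

On $[1/2,1]$, keep the other agents at rest, and let the first follow
$$y_1=(1-\theta)z_1+\theta f(z).\tag{8}$$
Here $\theta(t)$ increases smoothly from $0$ to $1$, with $\dot\theta>0$ in the interior and $\dot\theta=0$ at the ends.

For $\theta<1$, (8) has a unique solution $z_1=p(A,y,\theta)$, which is continuous in its arguments. It is bounded on compact sets of $(A,y)$, uniformly in $\theta<1$. Indeed, $y_1$ lies between $p$ and $f(p,y_2,\dots,y_N)$. Also, $f\to\pm\infty$ as $z_1\to\pm\infty$, locally uniformly in the other variables, by monotonicity and compactness. Hence the feedback
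$$\dot y_1=\dot\theta\,\big(f(p,y_2,\dots,y_N)-p\big),$$
set to zero at $t=1$, is continuous. The curves (8) are its solutions.

For $0<\theta<1$, the right-hand side equals $\dot\theta(y_1-p)/\theta$, and $p$ is $(1-\theta)^{-1}$-Lipschitz in $y_1$. Every solution therefore follows one curve (8) on the open time interval. For a solution starting at $t=1/2$, continuity identifies $z$ with its starting state. The field is thus well posed, and $y_1(1)=f(z)=\chi(A,y(0))$. ∎

With $\xi=\mathbf 1$, Theorem 2 covers every continuous *monotone mean*, that is, every continuous function that is nondecreasing in each variable and lies between $\min_iy_i$ and $\max_iy_i$. It also covers every continuous statistic with $\chi(y+s\mathbf 1)=\chi(y)+s$.

**Corollary 1:** Let $\chi$ be the maximum, the minimum, or, for $N\ge3$, the median of the initial scaled states. Under Assumptions 1 and 2, let $y(0)$ range over $B(R)$ and impose $|\dot y_i|\le c$. The infimum of the settling times that can be guaranteed is $2R/c$, both for protocols (1) and for centralized controllers.

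**Proof.** Here $R^*=R$, so Theorems 1 and 2 achieve every $T>2R/c$. From $y(0)=(-R,R,\dots,R)$, the first agent must travel a distance $2R$ to reach the maximum or the median. For the minimum, reverse the signs. ∎

## V. Discussions

The loss of smoothness at $T$ is unavoidable. A locally Lipschitz closed loop has an injective transition map, and so cannot take all of $\mathbb R^N$ into a line. In prescribed-time designs such as [21], a gain diverges at the deadline. Here the functions $U_i$ tend uniformly to zero, although their derivatives are not controlled. By Lemma 1, on a compact set of initial states, sufficiently small continuous input or measurement errors cause only a small error at time $T$. No rate is claimed.

The attracting law of [1] can take over after the deadline. One may set $U_i=\kappa(t)\phi(e_i)$ for $t\ge T$, with $\kappa\ge0$ continuous and $\kappa(T)=0$. The maximum state cannot increase under this law and the minimum cannot decrease, so the assigned value is kept.

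Strong connectivity is necessary whenever $\chi$ depends on every agent's initial state, since each such state must influence every agent.

Compactness of $\mathcal A$ cannot simply be dropped either. Suppose that $\chi$ does not depend on $A$, and that one protocol works in time $T$ for $\epsilon A$ for all $\epsilon>0$. Suppose also that its decoupled equations, with $e_i=0$, are well posed. By Kamke's theorem, the decoupled agents would reach $\chi$ as well. Then $\chi$ would be a function of $y_1(0)$ alone and also of $y_2(0)$ alone, hence constant.

The protocol is designed offline from $N$, $\mathcal A$, $\chi$ and $T$. It uses different functions for different agents and a common starting time. The proof gives no useful bound on its complexity or sensitivity, and it does not cover switching graphs.

## VI. Illustrative Examples

The following examples are analytical.

**Example 1:** Take the six agents and the scale setting C1 of [1], which satisfies Assumption 2. Let $\mathcal A$ contain all strongly connected digraphs with nonzero weights in $[0.1,10]$. Let $\chi$ be the median of the physical states $x_i(0)$, expressed as a function of $y(0)$. Theorem 2 applies with $\xi_i=\operatorname{sgn}(\partial g_i/\partial x_i)$. One protocol therefore brings every $g_i(x_i,t)$ to that median by any chosen deadline, on all these graphs. The same holds for the arithmetic mean, even when the graph is unbalanced.

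**Example 2:** Let $\lambda(A)$ be any continuous function of the weights, such as the second smallest real part of the Laplacian eigenvalues. Consider the centralized law $\dot y_1=-\phi(y_1-\lambda(A))$, with the other agents at rest. It is well posed because $\phi$ is increasing. It settles by time one if
$$\frac1{\kappa_1(1-\gamma_1)}+\frac1{\kappa_2(\gamma_2-1)}\le1.$$
By Theorem 1, memoryless agents can agree exactly on this characteristic of their own unknown graph.

**Example 3:** Some functions cannot be assigned. The first component of a diffeomorphism has no local extremum. By Lemma 6(i), a centrally computable function therefore attains its minimum over each cube on the boundary of that cube. This excludes $\sum_iy_i^2$, for centralized and distributed feedback alike.

## VII. Conclusion

We have studied labelled single integrators with a common clock, on a constant graph from a compact set of strongly connected digraphs. For well-posed continuous feedback, measuring only one's own scaled state and one local disagreement places no restriction on the consensus values that can be assigned. Every centrally computable function can be reached exactly, in a prescribed time and from all initial states, without auxiliary states or knowledge of the actual graph. For the maximum, the minimum and the median ($N\ge3$), the infimal worst-case settling time on a cube under a speed limit equals the centralized one. Finding protocols of moderate complexity for particular functions remains open.
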